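\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{^{\top}}
\newcommand{\spn}{\operatorname{span}}

\title{\bfseries The Price of Rescaling:\\ L-BFGS Can Be Polynomially Slower than Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L-BFGS is a standard solver for smooth convex learning problems, and it is chosen because it is expected to beat gradient descent.
On strongly convex functions with condition number $\kappa$, gradient descent reaches relative error $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations.
We show that L-BFGS has no such guarantee.
For every fixed memory $m\ge6$, the method with its default scaling needs $\Omega(\kappa^{8/7}\log(1/\varepsilon))$ iterations in the worst case, even when every step is an exact line search that satisfies the strong Wolfe conditions.
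The cause is the scaling rule.
If the scale is never allowed to increase, $O(m\kappa\log(1/\varepsilon))$ iterations suffice, with no knowledge of the problem's constants.
\end{abstract}

\section{Introduction}

Many statistical models are fit by passing a smooth, strongly convex loss to L-BFGS \cite{nocedal80,liu89}.
The method stores a few curvature pairs and costs little more per iteration than gradient descent.
In practice it usually needs far fewer iterations.

Its worst-case theory is much less favorable.
Liu and Nocedal \cite{liu89} proved linear convergence in 1989, but the rate that comes from their argument deteriorates exponentially with the memory.
Full-memory BFGS is now known to match the rate of gradient descent under a Wolfe line search \cite{jin24}.
It is natural to expect the same of L-BFGS and to blame the gap on the analysis.
For a fixed memory, does L-BFGS converge in $O(\kappa\log(1/\varepsilon))$ iterations?

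We prove that it does not.
We construct smooth, strongly convex functions on which L-BFGS is slower than gradient descent by a factor of order $\kappa^{1/7}$.
We also show that a one-line change to the method removes this loss.

\section{Rescaled Limited-Memory Descent}

An iteration of L-BFGS changes its model of the curvature in three ways.
\begin{itemize}
\item \textit{Insertion:} the newest step and gradient difference enter the memory.
\item \textit{Deletion:} the oldest pair leaves the memory once it is full.
\item \textit{Rescaling:} the matrix to which the stored pairs are applied is reset to a multiple of the identity, computed from the newest pair alone.
\end{itemize}
We find that deletion has a bounded cost, while the cost of rescaling grows with the condition number.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{A lower bound.} Standard L-BFGS needs $\Omega(\kappa^{8/7}\log(1/\varepsilon))$ iterations for every memory $6\le m\le c\kappa^{1/7}$ (Theorem~\ref{thm:lower}). The run starts from an empty memory and stores every pair. This is our main result.
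\item \textbf{An isolated cause.} With a non-increasing scale, the same method needs only $O(m\kappa\log(1/\varepsilon))$ iterations under any Wolfe line search (Theorem~\ref{thm:upper}).
\end{enumerate}

\paragraph{Design intuition.}
A step of very low curvature makes the next scale very large.
If the stored pairs account for almost all of the gradient, this scale magnifies the small remainder into a search direction that is nearly orthogonal to the gradient.
Three slow steps then prepare the next low-curvature step, which is also slow.
We repeat this cycle about $\kappa^{1/7}$ times and restart it with a constant number of ordinary steps.
Each such block makes only as much progress as a constant number of worst-case gradient steps.

\section{Preliminaries}

Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, minimum value $f_*$, and $\kappa=L/\mu$.
Write $g_t=\nabla f(x_t)$, $s_t=x_{t+1}-x_t$ and $y_t=g_{t+1}-g_t$.
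The BFGS update by the pair $(s_i,y_i)$ is
\begin{equation}\label{eq:bfgs}
H\ \mapsto\ \Pi_iH\Pi_i\T+\frac{s_is_i\T}{s_i\T y_i},\qquad \Pi_i=I-\frac{s_iy_i\T}{s_i\T y_i}.
\end{equation}
A step satisfies the \emph{Wolfe conditions} with constants $0<c_1<c_2<1$ if
\[
f(x_{t+1})\le f(x_t)+c_1g_t\T s_t,\qquad g_{t+1}\T s_t\ge c_2\,g_t\T s_t .
\]
The \emph{strong} Wolfe conditions also require $|g_{t+1}\T s_t|\le c_2|g_t\T s_t|$.
The line search is \emph{exact} if $g_{t+1}\T s_t=0$.

\begin{algorithm}[h]
\caption{Standard L-BFGS with memory $m$ \cite{liu89,nw}}\label{alg:lbfgs}
\begin{algorithmic}
\Require $x_0$ and any $\gamma_0>0$
\For{$t=0,1,2,\dots$}
\State $H_t\gets$ the result of applying \eqref{eq:bfgs} to $\gamma_tI$ for $i=\max(0,t-m),\dots,t-1$
\State $x_{t+1}\gets x_t-a_tH_tg_t$ \Comment{$a_t>0$ from a line search}
\State $\gamma_{t+1}\gets s_t\T y_t/\|y_t\|^2$ \Comment{default scaling}
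\EndFor
\end{algorithmic}
\end{algorithm}

We use one external result, due to Taylor, Hendrickx and Glineur.

\begin{lemma}[Interpolation, {\cite[Theorem 4]{thg}}]\label{lem:interp}
Let $0\le\mu<L$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $i,j$,
\[
f_i-f_j-g_j\T(x_i-x_j)\ge\frac{\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}{L}(g_i-g_j)\T(x_i-x_j)}{2(1-\mu/L)}.
\]
\end{lemma}

\section{Related Work}

\subsection{Convergence Rates for BFGS and L-BFGS}
Global analyses of BFGS rest on the trace and determinant arguments of Powell \cite{powell76} and of Byrd and Nocedal \cite{byrd89}.
Jin, Jiang and Mokhtari \cite{jin24} obtain the rate $(1-2c_1(1-c_2)/\kappa)^t$ for BFGS started from $H_0=I/L$.
Ding, Jin, Yang and Zhou \cite{ding26} give rates without strong convexity.
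For L-BFGS, the usual approach bounds the spectrum of each $H_t$ separately \cite{liu89,mokhtari15}.
Gower, Goldfarb and Richt\'arik \cite{gower16} give a dimension-free bound of this kind, which contains the factor $(1+\sqrt\kappa)^{2m}$.
Li \cite{li26} controls the spectrum by adding safeguards to the method.

\subsection{Lower Bounds and Counterexamples}
The general lower bound for first-order methods is $\Omega(\sqrt\kappa\log(1/\varepsilon))$ \cite{nesterov}.
With exact line search and $m=1$, L-BFGS is the Polak--Ribi\`ere--Polyak method, and Das Gupta, Freund, Sun and Taylor \cite{dasgupta} find examples on which it does no better than gradient descent.
Outright failures are known outside the smooth convex class.
Dai \cite{dai02} and Diao \cite{diao26} give nonconvex counterexamples, the latter covering L-BFGS with any memory.
Asl and Overton \cite{asl21,asl26} exhibit a nonsmooth convex function on which memoryless BFGS fails with scaling and succeeds without it.

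\paragraph{Our contribution relative to prior art.}
We know of no earlier lower bound for L-BFGS that is superlinear in $\kappa$ on smooth, strongly convex functions.
The observation that scaling can be harmful is due to Asl and Overton in the nonsmooth case.
Designing the iterates first and fitting a function afterwards follows Powell \cite{powell84}, Dai \cite{dai02} and the performance estimation literature \cite{thg}.
The new ingredients are the cycle itself and the way its copies are joined into one strongly convex function.

\section{The Slow Cycle}

\subsection{Runs Without a Function}

\begin{definition}[Run]
Take nonzero vectors $g_0,g_1,\dots$ and positive \emph{weights} $\sigma_0,\sigma_1,\dots$. Define recursively
\[
D_t=\frac{H_tg_t}{g_t\T H_tg_t},\qquad s_t=-\sigma_tD_t,\qquad y_t=g_{t+1}-g_t,
\]
with $H_t$ as in Algorithm~\ref{alg:lbfgs}. The sequence is a \emph{run} if $g_{t+1}\T D_t=0$ for all $t$.
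\end{definition}

In a run, $g_t\T D_t=1$ and $s_t\T y_t=\sigma_t$. The update \eqref{eq:bfgs} and the scale become
\[
H\mapsto\Pi_tH\Pi_t\T+\sigma_tD_tD_t\T,\qquad \Pi_t=I+D_ty_t\T,\qquad \gamma_{t+1}=\sigma_t/\|y_t\|^2 .
\]
We use three elementary facts throughout.
\begin{enumerate}
\item[(F1)] Right after the update by pair $i$, we have $Hy_i=s_i$. Also $\Pi_i\T y_i=0$.
\item[(F2)] If $H$ is built from $\gamma I$ by pairs whose vectors are all orthogonal to $x$, then $Hx=\gamma x$.
\item[(F3)] Let $H^-$ be the matrix just before the last update in the construction of $H_{t+1}$. Since $D_t\T g_{t+1}=0$,
\[
D_{t+1}=\Pi_tE,\qquad E=\frac{H^-g_{t+1}}{g_{t+1}\T H^-g_{t+1}} .
\]
Hence $y_t\T D_{t+1}=0$. If $g_t\T E=0$, then $D_{t+1}=D_t+E$.
\end{enumerate}

\subsection{Four Slow Steps}

Fix a large even integer $k_0$, which will be an absolute constant, and a small $\eta_*\ll1/k_0$.
Let $k_1$ be the smallest even integer with $k_1\ge\eta_*^{-2}$.
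We work in a space $\mathcal E$ with orthonormal basis $e_1,\dots,e_4,w_0,w_1,p_{k_0},\dots,p_{k_1-1}$, and we call $\spn(w_0,w_1)$ the \emph{plane}.
Set
\[
\eta_k=\max(1/k,\eta_*),\qquad u_k=\eta_k^6\,w_{k\bmod2},\qquad v_k=u_{k-1}.
\]
Note that $\sum_{k=k_0}^{k_1}\eta_k^2\le2$.

When discussing cycle $k$ we drop the index $k$, number its steps $1,\dots,4$, and mark quantities of cycle $k+1$ with a prime. Thus
\[
\eta'=(1-O(\eta))\eta,\qquad v'=u,\qquad u'=\varrho v\quad\text{with }1-O(\eta)\le\varrho\le1 .
\]
A cycle that starts at the gradient $g$ visits
\begin{equation}\label{eq:cycle}
\begin{gathered}
g_1=g,\qquad g_2=\lambda_2(g-\eta u)+\tfrac14v,\qquad g_3=\lambda_3(g-\eta u-Kv),\\
g_4=g+\xi u-\ell v+\pi p,\qquad g'=g_4-u .
\end{gathered}
\end{equation}
The number $\pi\in[\eta/2,2\eta]$ is chosen later. The other coefficients are functions of $\eta$, defined in order by
\begin{gather*}
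\vartheta=\tfrac12\eta^4,\qquad X_3=1-\vartheta,\qquad \lambda_2(1-\eta X_3)=1-\tfrac14\eta^3,\qquad \lambda_2(1-\eta X_2)=1-\tfrac14\eta^2,\\
K=\frac{1-\eta X_2}{\eta^2},\qquad \frac1{\lambda_3}=1-\eta X_3-K\eta^3,\qquad \chi=\eta(\eta X_2+\vartheta),\qquad \xi=\eta-\chi-\eta^2,\qquad \ell=\frac{1+\xi X_3}{\eta^3}.
\end{gather*}
We also set
\[
\alpha_1=1+\xi/\eta,\qquad \alpha_2=1+\xi X_2-\ell\eta^2,\qquad h=\eta^2\alpha_1/\chi,\qquad \sigma_1=\eta^2,\qquad \sigma_2=-\eta h/\alpha_2 .
\]
Up to factors $1+O(\eta)$, these quantities have the following values.
\[
\begin{array}{ccccccccccc}
\lambda_2-1&\lambda_3-1&X_2&K&\chi&\xi&\ell&\alpha_1&\alpha_2&h&\sigma_2\\\hline
\eta&2\eta&1&\eta^{-2}&\eta^2&\eta&\eta^{-3}&2&-\eta^{-1}&2&2\eta^2
\end{array}
\]

\begin{definition}[Primed cycle]
A cycle is \emph{primed} if the run can be continued with the gradients $g_1,g_2,g_3$ and the weights $\sigma_1,\sigma_2$, and the resulting directions have the following inner products with $(g,u,v)$:
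\begin{equation}\label{eq:primed}
D_1:\ (1,\eta^{-1},0),\qquad D_2:\ (1,X_2,\eta^2),\qquad D_3:\ (1,X_3,\eta^3).
\end{equation}
We write $Z=\spn(D_1,D_2,D_3)$. We say that $x\equiv x'$ \emph{on} $Z$ if $x-x'\perp Z$.
\end{definition}

The next lemma says that a primed cycle can prime its successor exactly, so no error accumulates.

\begin{lemma}[The cycle reproduces itself]\label{lem:cycle}
Let $m\ge6$ and let $\eta$ be sufficiently small. Suppose that a cycle is primed, that $\|g\|\le10$, and that $p$ is orthogonal to $Z$, to $g$ and to all earlier pairs.
Then there are $\pi\in[\eta/2,2\eta]$ and weights $\sigma_3,\sigma_4=\Theta(\eta^2)$ for which \eqref{eq:cycle} continues the run and the next cycle is primed.
Moreover, $D_4$ and $Z'$ lie in $Z\oplus\mathbb Rp$, and
\begin{equation}\label{eq:transfer}
g_3\equiv(1+O(\eta^2))\,g'+O(\eta^3)\,u'+(1+O(\eta^2))\,v'\qquad\text{on }Z'.
\end{equation}
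The implied constants are absolute and do not depend on $k_0$.
\end{lemma}

\subsection{From Cycles to Blocks}

A \emph{block} consists of five opening steps, the cycles $k_0,\dots,k_1-1$, and one closing step.
The opening steps carry superscripts $0,\dots,4$. Their gradients and directions, in the basis $e_1,\dots,e_4$, are
\begin{equation}\label{eq:opening}
\begin{array}{c|ccccc}
i&0&1&2&3&4\\\hline
g^i&(1,0,0,0)&(0,1,0,0)&(-1,1,0,0)&(0,0,1,0)&(3,-3,3,1)\\
D^i&(1,0,0,0)&(1,1,0,0)&(0,1,0,0)&(0,1,1,0)&(0,\frac34,1,\frac14)
\end{array}
\end{equation}
The first cycle starts at $\hat g+\frac12\eta_{k_0}u_{k_0}$, where $\hat g=\frac43(3,-3,2,1)$.
The closing step has weight $1$ and moves along $M$, the direction $D_1$ of the primed cycle $k_1$.

\begin{lemma}[Opening]\label{lem:opening}
There are positive weights $\sigma^2,\sigma^3,\sigma^4$, depending only on $k_0$ and with $\sigma^4=\Theta(k_0^4)$, such that for all $\sigma^0,\sigma^1>0$ the table \eqref{eq:opening} is a run that primes cycle $k_0$.
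\end{lemma}

We take $\sigma^0=1$. We call opening step $1$ the \emph{long step} and give it weight $S=10^5S_0$, where $S_0$ is the total weight of all other steps of the block.
A block has $N=\Theta(\eta_*^{-2})$ steps, yet its total weight is bounded by a constant.

\section{Theoretical Evaluation}

\subsection{Slow Convergence Under the Default Scaling}

\begin{theorem}[L-BFGS can be slower than gradient descent]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Let $\kappa\ge C$, $6\le m\le c\kappa^{1/7}$ and $T\ge1$.
There is a $\mu$-strongly convex function $f$ with $L$-Lipschitz gradient and $L/\mu=\kappa$, in dimension $O(T)$, and a point $x_0$ that is not its minimizer, such that Algorithm~\ref{alg:lbfgs} with exact line search satisfies
\[
f(x_t)-f_*\ \ge\ \tfrac12\exp\!\bigl(-Ct/\kappa^{8/7}\bigr)\,\bigl(f(x_0)-f_*\bigr)\qquad\text{for all }t\le T .
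\]
Each of these steps satisfies the strong Wolfe conditions for every $c_1\le10^{-3}$ and every $c_2\in(c_1,1)$.
\end{theorem}

\paragraph{Interpretation.}
Relative error $\varepsilon\le1/4$ requires $\Omega(\kappa^{8/7}\log(1/\varepsilon))$ iterations.
On the same function, gradient descent with exact line search or with step $1/L$ needs at most $\lceil\kappa\log(1/\varepsilon)\rceil$.
The exponent comes from a simple count.
A block travels a distance of order $\eta_*^{-7}$ for a constant decrease, which strong convexity permits when $\kappa\asymp\eta_*^{-14}$.
The gap then halves once every $\Theta(\kappa)$ blocks, and each block has $\Theta(\kappa^{1/7})$ steps.

\subsection{Fast Convergence Under a Monotone Scaling}

\begin{theorem}[A monotone scale restores linear dependence on $\kappa$]\label{thm:upper}
In Algorithm~\ref{alg:lbfgs}, use $\gamma_{t+1}=\min_{i\le t}s_i\T y_i/\|y_i\|^2$ and any steps that satisfy the Wolfe conditions.
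For every $m\ge1$ and $T\ge(m+1)\log_2(2\kappa)$,
\[
f(x_{T+1})-f_*\le\exp\!\Bigl(-\frac{c_1(1-c_2)\,T}{2(m+1)\kappa}\Bigr)\bigl(f(x_0)-f_*\bigr).
\]
\end{theorem}

For fixed $m$, the superlinear dependence in Theorem~\ref{thm:lower} is therefore due to the freedom of the scale to increase.
All proofs are in the appendix.

\section{Conclusion}

With its default scaling, L-BFGS does not attain the worst-case rate of gradient descent on smooth, strongly convex problems.
With a monotone scaling it does, up to a factor of order $m$.

The lower bound has limits.
We do not claim that the exponent $8/7$ is sharp, and we do not treat $m\le5$.
The dimension grows with the horizon, and the function need not be twice differentiable.
The result rules out a gradient descent rate for exact line search, and any such rate that would hold for all Wolfe steps with $c_1\le10^{-3}$.
A particular inexact search, such as one that tries the unit step first, may follow a different path on our functions.

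\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cycle}: The Cycle Reproduces Itself}

\begin{proof}
Fix $\pi\in[\eta/2,2\eta]$ for now. From \eqref{eq:cycle}, all four gradient differences have norm $O(\eta)$, and $\|y_3\|\ge\pi$.
Set $\sigma_3=\eta^2h\|y_3\|^2/\pi^2=\Theta(\eta^2)$.
We claim the following inner products.
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
&D_1&D_2&D_3&D_4\\\hline
g_1&1&1&1&1-\eta+\chi\\
g_2&0&1&1&1-\eta\\
g_3&0&0&1&1\\
g_4&\alpha_1&\alpha_2&0&1\\
u&\eta^{-1}&X_2&X_3&1\\
v&0&\eta^2&\eta^3&0
\end{array}
\end{equation}
The first three columns follow from \eqref{eq:primed} and the definitions of the coefficients.

\medskip\noindent\textbf{The fourth direction.}
The vector $g_4-\pi p$ lies in $\spn(g,u,v)$ and is orthogonal to $D_3$, so it lies in $\spn(y_1,y_2)$.
By the table, $\Pi_1\T\Pi_2\T$ annihilates $y_1,y_2$ and fixes $p$, and $\Pi_2D_1=D_1$.
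With $\gamma=\sigma_3/\|y_3\|^2$, fact (F2) gives
\[
H^-g_4=\gamma\pi p+\sigma_1\alpha_1D_1+\sigma_2\alpha_2D_2=hE,\qquad E=\chi D_1-\eta D_2+\eta^2p/\pi .
\]
The inner products of $E$ with $(g,u,v)$ are $(\chi-\eta,\vartheta,-\eta^3)$.
Hence $g_4\T E=\chi-\eta+\xi\vartheta+\ell\eta^3+\eta^2=1$. Also $g_3\T E=0$.
By (F3), $D_4=D_3+E$, which gives the last column.
In particular $g'^{\top}D_4=0$, so the run continues.

\medskip\noindent\textbf{Older pairs have no effect.}
Let $\mathcal X=\spn(g,u,v,p)$. It has the basis $y_1,y_2,y_3,p$ and contains $g_1',g_2',g_3'$.
The map $\Pi_4\T$ preserves $\mathcal X$.
The map $\Pi_1\T\Pi_2\T\Pi_3\T$ fixes $p$ and annihilates $y_1,y_2,y_3$, because $y_i\T D_j=0$ for $i<j\le3$.

Since $m\ge6$, pairs $1,\dots,4$ are stored when $D_1',D_2',D_3'$ are computed.
Let $G_j$ be the matrix reached just after pair $4$ in the computation of $D_j'$. Let $\Gamma_j$ be $\pi^2$ times the scale used in that computation.
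By (F2), whichever older pairs are stored,
\begin{equation}\label{eq:G}
G_jx=\bigl(\Gamma_jnn\T+R+\sigma_4D_4D_4\T\bigr)x\quad(x\in\mathcal X),\qquad R=\sum_{i=1}^3\sigma_iP_iP_i\T ,
\end{equation}
where
\[
n=\Pi_4(p/\pi+D_3),\qquad P_i=\Pi_4(D_i+\alpha_iD_3)\ \ (i=1,2),\qquad P_3=\Pi_4D_3 .
\]
These four vectors are orthogonal to $u=-y_4$. The map $\Pi_4$ preserves inner products with $g'$ and $v$, so
\[
\begin{array}{c|cccc}
&n&P_1&P_2&P_3\\\hline
g'&\vartheta&-\eta^{-1}+\alpha_1\vartheta&\alpha_2\vartheta-X_2&-X_3\\
v&\eta^3&\alpha_1\eta^3&\eta^2+\alpha_2\eta^3&\eta^3
\end{array}
\]
It follows that
\begin{equation}\label{eq:R}
g'^{\top}Rg'=1+O(\eta^2),\qquad v\T Rg'=O(\eta^4),\qquad v\T Rv=O(\eta^6).
\end{equation}
We have $\Gamma_1=\sigma_4\pi^2/\eta^{12}$.
The components of $y_1'$ and $y_2'$ along $p$ are $(1+O(\eta))\eta\pi$, so $\Gamma_2,\Gamma_3=O(1)$.

\medskip\noindent\textbf{Choosing $\sigma_4$ and $\pi$.}
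Put $q=g'-\eta'\varrho v$, so that $g_2'=\lambda_2'q+u/4$ and $g_3'=\lambda_3'(q-K'u)$.
The number $r=\Gamma_2(n\T q)^2+q\T Rq=1+O(\eta^2)$ does not depend on $\sigma_4$. Define
\begin{equation}\label{eq:s4}
\sigma_4=\frac{4\eta'^2\lambda_2'^2\,r}{1-\eta'^2/4}=(4+O(\eta))\eta^2 .
\end{equation}
Then $\Omega:=\Gamma_1\vartheta^2=(1+O(\eta))\pi^2/\eta^2$.
By \eqref{eq:G}, the requirement $u'^{\top}D_1'=1/\eta'$ reads
\[
\eta'\varrho\,\bigl(2\Omega/\eta+v\T Rg'\bigr)=\Omega+g'^{\top}Rg' .
\]
The left side minus the right side is continuous in $\pi$ and equals $\pi^2/\eta^2-1+O(\eta)$.
It therefore vanishes at some $\pi\in[\eta/2,2\eta]$, which we now fix. For this value, $\Omega=1+O(\eta)$.

\medskip\noindent\textbf{The next cycle is primed.}
By (F3), $v'^{\top}D_1'=-y_4\T D_1'=0$. So $D_1'$ satisfies \eqref{eq:primed}, and $g_2',g_3'\perp D_1'$.
By (F3), \eqref{eq:G} and \eqref{eq:s4},
\[
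v'^{\top}D_2'=\frac{u\T G_2g_2'}{g_2'^{\top}G_2g_2'}=\frac{\sigma_4/4}{\lambda_2'^2r+\sigma_4/16}=\eta'^2 .
\]
Together with $g_1'^{\top}D_2'=g_2'^{\top}D_2'=1$, this gives \eqref{eq:primed} for $D_2'$. Hence $g_3'\perp D_2'$.
Finally, $D_3'$ is a multiple of $\Pi_2'\Pi_1'G_3g_3'$.
It is orthogonal to $y_2'$, and also to $y_1'$ because $y_1'^{\top}D_2'=0$.
So $g_1',g_2',g_3'$ all have inner product $1$ with $D_3'$.
They form a basis of $\spn(g',u',v')$, which gives \eqref{eq:primed} for $D_3'$.

\medskip\noindent\textbf{The relation \eqref{eq:transfer}.}
The space $Z'$ is spanned by $G_1g_1',G_2g_2',G_3g_3'$, which lie in $Z\oplus\mathbb Rp$ by \eqref{eq:G}.
By \eqref{eq:R} and \eqref{eq:s4}, their inner products with $(g',\eta'u',v')$ are
\[
(2,2,0),\qquad(1,0,0),\qquad(1,0,-4),
\]
each up to $O(\eta)$. This matrix has a bounded inverse.
The vector $y_3$ is orthogonal to $D_4,n,P_1,P_2$, and $y_3\T P_3=-1$.
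Thus $y_3\T G_jg_j'=-\sigma_3P_3\T g_j'=O(\eta^2)$, and so
$y_3\equiv O(\eta^2)g'+O(\eta^3)u'+O(\eta^2)v'$ on $Z'$.
Now use $g_3=g'+v'-y_3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opening}: The Opening}

\begin{proof}
Each gradient in \eqref{eq:opening} is orthogonal to the preceding direction, and $\hat g\perp D^4$.
The directions $D^0,D^1,D^3$ follow from (F2) and (F3).
Since $g^2=y^0$, fact (F1) gives $E=-D^0$ in (F3), so $D^2=D^1-D^0$.
Next, $g^4=3y^2+e_4$ and $\|y^3\|^2=23$.
Take $\sigma^2=\sigma^3/69$, so that the scale is $3\sigma^2$.
Then $H^-g^4=3\sigma^2(e_4-e_2)$, and $D^4=D^3+(e_4-e_2)/4$ as listed.

Now let $k=k_0$, and let $G$ be the matrix just after the last opening pair, built with scale $\gamma$.
Since $\hat g=\frac43y^3$ and $\hat g,u,v\perp D^4$, facts (F1) and (F2) give
\[
G\hat g=h_0z,\qquad Gu=\gamma\|u\|^2n_0,\qquad Gv=\gamma v,
\]
where
\[
h_0=\tfrac{16}9\sigma^3,\qquad z=\tfrac14(e_3+e_4),\qquad n_0=u/\|u\|^2+\tfrac12\eta D^4 .
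\]
The vectors $z,n_0,v/\|v\|^2$ are dual to $\hat g,u,v$.
We have $g_1=\hat g+\eta u/2$ and $g_2=\lambda_2(\hat g-\eta u/2)+v/4$.
The scales used for $D_1$ and $D_2$ are $\bar\gamma=\sigma^4/\|y^4\|^2$ and $\tilde\gamma=\eta^2/\|y_1\|^2=\Theta(1)$.
Clearly $v\T D_1=0$. The conditions $u\T D_1=1/\eta$ and $v\T D_2=\eta^2$ become
\[
h_0=\tfrac14\bar\gamma\,\eta^2\|u\|^2,\qquad
h_0=\tilde\gamma\Bigl[\frac{\|v\|^2}{\lambda_2^2}\Bigl(\frac1{4\eta^2}-\frac1{16}\Bigr)-\frac{\eta^2\|u\|^2}4\Bigr].
\]
The second equation defines $\sigma^3=\Theta(\eta^{10})$. The first then defines $\sigma^4=\Theta(\eta^{-4})$.
The remaining conditions in \eqref{eq:primed} follow as in the previous proof. Also $Z_{k_0}=\spn(z,n_0,v)$.
\end{proof}

\subsection{Inner Products Within a Block}

Let $g_{(k)}$ be the starting gradient of cycle $k$. Then
\begin{equation}\label{eq:drift}
g_{(k+1)}=g_{(k)}-(1-\xi_k)u_k-\ell_kv_k+\pi_kp_k .
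\end{equation}
The plane part of this increment has norm $O(\eta_k^3)$. Moreover $\sum\pi_k^2\le8$ and $\|\hat g\|<6.4$.
For large $k_0$, all gradients therefore have norm at most $10$, and Lemma~\ref{lem:cycle} applies to every cycle.
The total weight of the cycles is bounded independently of $k_0$.
We fix $k_0$ so large that
\begin{equation}\label{eq:dominant}
(\text{total weight of the cycles})+2\le\sigma^4/10 .
\end{equation}
From now on constants may depend on $k_0$, and $\eta_*$ is sufficiently small. In particular $S=O(1)$.

\begin{lemma}[Block estimates]\label{lem:block}
Number the steps of a block $0,\dots,N-1$.
\begin{enumerate}
\item[(a)] If $i\le j$, then $g_i\T D_j\ge0$. The value is at least $3/4$ if $i\ge5$, if $1\le i\le j\le4$, or if $i\ge1$ and $D_j=M$. It equals $1$ if $j\le1$.
\item[(b)] If $i<j$, then $g_j\T D_i\le1/4$, and the value is $0$ for the long step $i=1$. There are two exceptions. For $i=0$ and $j\ge4$ the value is at most $5$. Within one cycle $g_4\T D_1=\alpha_1$, but $g_4\T(\sigma_1D_1+\sigma_2D_2)<0$.
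\item[(c)] There is a unit vector $\nu\perp w_1$ with $1/9\le\nu\T g_i\le3/5$ for all $i$. It satisfies $0\le\nu\T D_i\le1.1$ for all $i$, with $\nu\T D_i\ge1$ for $i=1$ and $\nu\T D_i=0$ for $i\ge5$.
\item[(d)] For all $i$, $\|D_i\|=O(\eta_*^{-7})$ and $w_1\T D_i\ge0$. Also $\Lambda:=\sum_i\sigma_iw_1\T D_i=\Theta(\eta_*^{-7})$.
\item[(e)] If $5\le i<j$, then $\|g_i-g_j\|^2=O(\sum_{i\le t<j}\sigma_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, subscripts $1,\dots,4$ again refer to steps within a cycle.
If two vectors orthogonal to $p_k,p_{k+1},\dots$ are congruent on $Z_k$, they have the same inner product with every direction of cycle $k$ or later. This follows from the inclusions in Lemma~\ref{lem:cycle}.

\medskip\noindent(a)
Within a cycle, use \eqref{eq:table}.
For later cycles, consider combinations $a\,g_3+\beta u+\beta'v$ with nonnegative coefficients.
We have
\[
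g_1=g_3/\lambda_3+\eta u+Kv,\qquad g_2=(\lambda_2/\lambda_3)g_3+(\lambda_2K+\tfrac14)v .
\]
So $g_1,g_2,g_3$ are such combinations with $a=1-O(\eta)$, while $g_4=g'+v'$.
By \eqref{eq:transfer} and \eqref{eq:table}, all four have inner product at least $1-O(\eta)$ with every direction of the next cycle.

Substituting $g'=g_3'/\lambda_3'+\eta'u'+K'v'$ in \eqref{eq:transfer} shows that, on $Z'$, the vector $g_3$ is congruent to a combination of $g_3',u',v'$ with coefficients $(1+O(\eta))\cdot(1,\eta',K')$. The same holds for $g_4$.
Also $u=v'$ and $v=u'/\varrho$ with $\varrho\le1$.
So the coefficients stay nonnegative from one cycle to the next.
After two cycles both plane coefficients are at least $1$, and they remain so.
From then on, every inner product is at least $\min_ju\T D_j\ge3/4$.

For the opening gradients, use \eqref{eq:opening} and the congruences
\[
g^0\equiv0,\qquad g^1\equiv g^2\equiv\tfrac38\eta u,\qquad g^3\equiv\tfrac14g+\tfrac38\eta u,\qquad g^4\equiv g\qquad\text{on }Z_{k_0},
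\]
which are checked on $z,n_0,v$. Since $k_0$ and $k_1$ are even, $\frac38\eta_{k_0}u_{k_0}\T M=\frac38(\eta_{k_0}/\eta_*)^7\ge1$.

\medskip\noindent(b)
The opening directions are orthogonal to the plane and to all $p_k$. The remaining part of each gradient after the opening is $(1+O(1/k_0))\hat g$.
So the claims for opening directions are read from \eqref{eq:opening}.

Fix a cycle. Its own gradients are covered by \eqref{eq:table}, and $\sigma_1\alpha_1+\sigma_2\alpha_2=h(\chi-\eta)<0$.
The table also gives $g'^{\top}D_j\le-\frac12u\T D_j$ for $j\le3$, and $g'^{\top}D_4=0$.
Hence $g_2'=\lambda_2'(g'-\eta'\varrho v)+u/4$ has inner product at most $1/4$ with each $D_j$.
The vectors $g_3'$ and $g_4'=g'+\xi'\varrho v-\ell'u+\pi'p'$ have nonpositive inner products with each $D_j$.
In any later cycle, the plane part of the preceding increment \eqref{eq:drift} absorbs the positive terms $v/4$ and $\xi u$ of \eqref{eq:cycle}.
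So each later gradient is a positive multiple of $g'$, minus a nonnegative combination of $w_0,w_1$, plus multiples of later $p_k$.
Its inner product with $D_j$ is nonpositive.

\medskip\noindent(c)
Let $\nu$ be the normalization of $(4,5,4,-4)-\frac{27}8\eta_{k_0}u_{k_0}$.
This vector has squared norm in $[73,74]$. It is orthogonal to $z,n_0,w_1$ and all $p_k$, and hence to every direction after the opening.
Its inner products with $D^0,\dots,D^4$ are $4,9,5,9,\frac{27}4$.
Its inner products with $g^0,\dots,g^4$ are $4,5,1,4,5$, and with the later gradients they are $\frac43+O(1/k_0)$, with an absolute implied constant.

\medskip\noindent(d)
Let $x$ be one of $D_1,D_2,D_3$ in cycle $k$, or let $x=M$ and $k=k_1$.
By \eqref{eq:primed}, the plane part of $x$ has norm $O(\eta_*^{-7})$, and $g_{(k)}\T x=1$.
By \eqref{eq:transfer}, on $Z_{l+1}$ the vector $g_{(l)}$ is congruent to $\psi_lg_{(l+1)}$ plus a plane vector of norm $O(\eta_l^4)$. Here $\psi_l=1-2\eta_l+O(\eta_l^2)\in(0,1)$.
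Since $\sum_{i\ge l}\eta_i^4\le2\eta_l^2$, we get $|g_{(l)}\T x|=O(\eta_l^2\eta_*^{-7})$ for $l\le k$.
Then \eqref{eq:drift} gives $|p_l\T x|=O(\eta_l\eta_*^{-7})$ for $l<k$, and the squares of these numbers sum to $O(\eta_*^{-14})$.
The rest of $x$ lies in the fixed space $Z_{k_0}$, and is determined by its inner products with $g_{(k_0)},w_0,w_1$.
So $\|x\|=O(\eta_*^{-7})$. The same bound follows for $D_4=D_3+E$.

The signs are in \eqref{eq:table}, and the upper bound on $\Lambda$ holds because the total weight is bounded.
For the lower bound, each of the $\Theta(\eta_*^{-2})$ odd cycles with $\eta_k=\eta_*$ contributes $\sigma_1w_1\T D_1=\eta_*^{-5}$.

\medskip\noindent(e)
Each step of cycle $k$ has weight $\Theta(\eta_k^2)$ and changes the gradient by $O(\eta_k)$. This covers the incomplete cycles at the two ends.
Over the complete cycles, use \eqref{eq:drift}. The $p_k$ are orthogonal, and $(\sum\eta_k^3)^2\le2\sum\eta_k^2$.
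\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Slow Convergence}

\begin{proof}
\textbf{Placing the blocks.}
Set
\[
\omega=S/\Lambda=\Theta(\eta_*^7),\qquad B=\lfloor1/(12\omega^2)\rfloor=\Theta(\eta_*^{-14}),\qquad \theta=10^{-3},\qquad \rho=\theta^{1/B}.
\]
We define linear isometries $U_0,U_1,\dots$ from $\mathcal E$ into a Hilbert space.
They send $\nu^\perp$ to mutually orthogonal subspaces.
Let $e$ be a unit vector orthogonal to all of these, and put
\[
\phi_b=\tfrac12e-\omega\!\!\sum_{l\ge0,\ 2\le b-l\le B}\!\!U_lw_1 .
\]
All inner products $\phi_b\T\phi_l$, including those with $b=l$, lie in $[1/4,1/3]$.
The symmetric tridiagonal matrix with diagonal $1-\|\phi_b\|^2$ and off-diagonal $-\phi_b\T\phi_{b+1}$ is diagonally dominant.
It is therefore the Gram matrix of some vectors $\zeta_b$, which we place in a further orthogonal subspace.
Define $U_b\nu=\phi_b+\zeta_b$.

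Then $U_b$ is an isometry and $U_b\mathcal E\perp U_{b+1}\mathcal E$.
For $b\ge l+2$ and $x,x'\in\mathcal E$,
\begin{equation}\label{eq:far}
(U_bx)\T U_lx'=(\nu\T x)\Bigl[(\phi_b\T\phi_l)\,\nu\T x'-\omega\,\mathbf 1\{b-l\le B\}\,w_1\T x'\Bigr].
\end{equation}

\medskip\noindent\textbf{The concatenation is a run.}
In block $b$, use the gradients $\rho^bU_bg_i$ and the weights $\rho^{2b}\sigma_i$.
This rescaling changes neither the scales $\gamma$ nor the updates \eqref{eq:bfgs}.
We claim that the directions are $\rho^{-b}U_bD_i$, except that for $b\ge1$ the first two directions contain the extra term $\rho^{-(b-1)}U_{b-1}M$.

Assume $m\le N-2$.
Then every stored pair from before block $b$ lies in $U_{b-1}\mathcal E$, except that the last gradient difference also has a component along $U_be_1$.
Facts (F2) and (F3) give the first two directions, with the extra term.
This term is orthogonal to $U_b\mathcal E$, and it cancels in $D^2=D^1-D^0$.
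After that, the proofs of Lemmas~\ref{lem:cycle} and~\ref{lem:opening} use pairs from before step $2$ only through (F2), applied to $e_3,e_4,w_0,w_1,p_k$. So they apply unchanged.
Finally, the closing direction is orthogonal to the first gradient of the next block.

Number the steps of the whole run by $t$. Set $x_0=0$, $x_{t+1}=x_t-\sigma_tD_t$, $f_0=0$ and $f_{t+1}=f_t-\Delta_t$, where
\[
\Delta_t=\theta\sigma_t\ \text{ for long steps},\qquad \Delta_t=\sigma_t/2\ \text{ for all other steps}.
\]
Fix $i<j$. Below, sums over $t$ range over $i\le t<j$, and $\Sigma=\sum_t\sigma_t$.

\medskip\noindent\textbf{The forward inequality.}
We show that
\begin{equation}\label{eq:fwd}
f_j-f_i-g_i\T(x_j-x_i)=\sum_t(\sigma_t\,g_i\T D_t-\Delta_t)\ge\Sigma/50 .
\end{equation}
Let step $i$ be in block $b$.
Its inner products with directions of block $b$ are covered by Lemma~\ref{lem:block}(a).
In block $b+1$ only the extra term contributes. It contributes at least $3/4$, unless $i$ is step $0$ of its block, in which case it contributes $0$.
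In later blocks, \eqref{eq:far} and Lemma~\ref{lem:block}(c) show that a direction $D$ contributes at least $(1/36-10\omega)\,\nu\T D\ge\nu\T D/40$, and that the extra term contributes $0$.
In particular $g_i\T D_t\ge0$ for all $t\ge i$.

Suppose that the interval contains long steps, of total weight $\Sigma_{\rm long}$.
Each has $g_i\T D_t\ge1/40$, with one exception: the long step of block $b+1$ when $i$ is step $0$ of block $b$.
In that case the long step of block $b$ has inner product $1$ and compensates.
The other steps have total weight at most $3(S_0/S)\Sigma_{\rm long}$.
So the sum is at least $(1/40-\theta-2\cdot10^{-5})\Sigma_{\rm long}\ge\Sigma/50$.

Suppose that there is no long step.
If $i$ is not one of the opening steps $2,3,4$, then all inner products are at least $3/4$, and the sum is at least $\Sigma/4$.
Otherwise the opening steps in the interval have inner products at least $3/4$. By \eqref{eq:dominant}, the remaining steps have at most a tenth of their weight.
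The sum is then at least $\Sigma/6$.

\medskip\noindent\textbf{The backward inequality.}
We show that
\begin{equation}\label{eq:bwd}
f_i-f_j-g_j\T(x_i-x_j)=\sum_t(\Delta_t-\sigma_t\,g_j\T D_t)\ge\theta\Sigma/2 .
\end{equation}
Let step $j$ be in block $b$. We bound $\sum_t\sigma_tg_j\T D_t$ block by block.
The extra terms contribute at most $0$, by orthogonality or by \eqref{eq:far}, since $\nu\T M=0$ and $w_1\T M\ge0$.
\begin{itemize}
\item In block $b$, Lemma~\ref{lem:block}(b) bounds the total by a quarter of the weight of the steps that are not long, plus possibly $5\rho^{2b}$ from step $0$. When this last term occurs, the interval contains the long step, and $5\le\theta S/4$.
\item Block $b-1$ contributes $0$.
\item A block $l$ with $2\le b-l\le B$ contributes at most $0$. If the interval contains none of its opening steps, each term is nonpositive by \eqref{eq:far}. Otherwise the interval contains all of its steps after the opening, and the weighted sum of the brackets in \eqref{eq:far} is at most $\frac{1.1}3(S+S_0)-\omega\Lambda<0$.
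\item In a block with $b-l>B$, each step has $g_j\T D_t\le\rho^B\cdot\frac35\cdot\frac{1.1}3\le\theta/4$.
\end{itemize}
Subtracting these bounds from $\sum_t\Delta_t$ gives \eqref{eq:bwd}.

\medskip\noindent\textbf{Gradient differences and distances.}
We show that
\begin{equation}\label{eq:norms}
\|g_i-g_j\|^2=O(\Sigma),\qquad \|x_i-x_j\|^2=O(\eta_*^{-14}\Sigma).
\end{equation}
Let step $i$ be in block $b$.
If the interval contains an opening or closing step, then it contains one from block $b$. So $\rho^{2b}=O(\Sigma)$, while both gradients have norm at most $10\rho^b$.
Otherwise Lemma~\ref{lem:block}(e) applies. This proves the first bound.

For the second, let $\tau_l=O(1)$ be the unscaled weight of the steps of block $l$ in the interval, so that $\Sigma=\sum_l\rho^{2l}\tau_l$.
Write $x_i-x_j=\sum_l\rho^lU_l\delta_l$.
Lemma~\ref{lem:block} gives $\|\delta_l\|=O(\eta_*^{-7}(\tau_l+\tau_{l+1}))$ and $|\nu\T\delta_l|\le1.1\tau_l$.
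The components in the spaces $U_l\nu^\perp$ are mutually orthogonal, so their sum has squared norm $O(\eta_*^{-14}\Sigma)$.
The remaining components sum to a vector of norm $O(\sum_l\rho^l\tau_l)$.
If the interval meets at most two blocks, the square of this is $O(\Sigma)$.
If it meets $J\ge3$ blocks, then $\sum_l\rho^l\tau_l=O(\rho^b\min(J,B))$ and $\Sigma=\Theta(\rho^{2b}\min(J,B))$.
The square is then $O(B\Sigma)$, which proves \eqref{eq:norms}.

\medskip\noindent\textbf{Fitting the function.}
By \eqref{eq:fwd}--\eqref{eq:norms}, there are absolute constants $L,c_0>0$ such that, with $\mu=c_0\eta_*^{14}$,
\begin{equation}\label{eq:final}
f_i-f_j-g_j\T(x_i-x_j)\ge\tfrac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2\qquad\text{for all }i,j .
\end{equation}
Given a large $\kappa$, choose $\eta_*$ so that $L/\mu=\kappa$. Then $N=\Theta(\kappa^{1/7})$ and $B=\Theta(\kappa)$, and $m\le N-2$ if $c$ is small enough.

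The weights are summable. By \eqref{eq:norms}, $(x_t,g_t,f_t)$ converges to a triple $(x_*,0,f_*)$, and \eqref{eq:final} extends to it by continuity.
Adding \eqref{eq:final} for $(i,j)$ and $(j,i)$ gives $(g_i-g_j)\T(x_i-x_j)\ge0$.
Since $\kappa\ge2$, \eqref{eq:final} implies the condition of Lemma~\ref{lem:interp}.
Apply that lemma to the limit triple and the triples with $t\le T$. They span a space of dimension $O(T)$, and we obtain a function $f$ on it with minimum value $f_*$.

Strong convexity makes each line minimizer unique, and $g_{t+1}\T s_t=0$.
So Algorithm~\ref{alg:lbfgs} with exact line search, started at $x_0$, produces $x_1,\dots,x_T$.
The strong Wolfe conditions hold because $\Delta_t\ge\theta\sigma_t=-\theta g_t\T s_t$.
The decrease in block $b$ is $\rho^{2b}$ times the decrease in block $0$. Hence
\[
f_t-f_*\ge\rho^{2\lceil t/N\rceil}(f_0-f_*)\ge\tfrac12\,\theta^{2t/(NB)}(f_0-f_*),
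\]
and $NB=\Theta(\kappa^{8/7})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}: Monotone Scaling}

We use Powell's determinant argument \cite{powell76} and add a charge for each deletion and each rescaling.

\begin{proof}
We may assume that no gradient vanishes. Put $\beta_t=1/\gamma_t$ for $t\ge1$. This sequence is nondecreasing and lies in $[\mu,L]$.
Let $H_{i,j}(\beta)$ be built from $I/\beta$ with the pairs $i,\dots,j-1$, and let $\Phi_{i,j}(\beta)=\det(\beta H_{i,j}(\beta))$.
We use the standard inverse form of \eqref{eq:bfgs}: it subtracts a positive semidefinite matrix from $H^{-1}$ and adds $yy\T/s\T y$.

\medskip\noindent\textbf{Insertion.}
Updating $H_t$ with pair $t$ multiplies its determinant by $r_t=s_t\T H_t^{-1}s_t/s_t\T y_t$.

\medskip\noindent\textbf{Deletion.}
Suppose that $\beta\ge\|y_i\|^2/s_i\T y_i$, and put $\hat y=y_i/\|y_i\|$.
Then $H_{i,i+1}^{-1}\preceq\beta(I+\hat y\hat y\T)$, so $H_{i,i+1}\succeq(I-\frac12\hat y\hat y\T)/\beta$.
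Let $Q=\Pi_{j-1}\cdots\Pi_{i+1}$ and $A=Q\hat y\hat y\T Q\T/\beta$.
Applying the remaining updates gives $H_{i,j}\succeq H_{i+1,j}-A/2$.
The matrix $A$ has rank at most one and $A\preceq H_{i+1,j}$. Therefore $\Phi_{i,j}(\beta)\ge\frac12\Phi_{i+1,j}(\beta)$.

\medskip\noindent\textbf{Rescaling.}
For $j-i\le m$, we have $\beta H_{i,j}(\beta)=A_0+\beta A_1$ with $A_0,A_1\succeq0$ and $\operatorname{rank}A_1\le m$.
So $\Phi_{i,j}$ is a polynomial of degree at most $m$ with nonnegative coefficients. Hence $\Phi_{i,j}(\beta)\ge(\beta/\beta')^m\Phi_{i,j}(\beta')$ for $\beta\le\beta'$.

\medskip\noindent\textbf{Combining the three.}
With $\Phi_t=\det(\beta_tH_t)$, we get $r_t\Phi_t\ge\frac12(\beta_t/\beta_{t+1})^m\Phi_{t+1}$.
Also $\Phi_1=\beta_1\|s_0\|^2/s_0\T y_0\le\kappa$, and deleting all stored pairs shows that $\Phi_{T+1}\ge2^{-m}$.
Therefore
\[
\prod_{t=1}^Tr_t\ge2^{-T}(2\kappa)^{-(m+1)}\ge4^{-T},
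\]
and the inequality of arithmetic and geometric means gives $\sum_{t=1}^Tr_t\ge T/4$.

The second Wolfe condition gives $a_t\ge(1-c_2)r_t$.
We also have $H_t^{-1}\preceq(m+1)LI$ and $\|g_t\|^2\ge2\mu(f(x_t)-f_*)$.
By the first Wolfe condition,
\[
f(x_t)-f(x_{t+1})\ge c_1a_t\,g_t\T H_tg_t\ge\frac{2c_1(1-c_2)\,r_t}{(m+1)\kappa}\bigl(f(x_t)-f_*\bigr).
\]
Multiplying the resulting contraction factors over $t=1,\dots,T$ proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{asl21} A.~Asl and M.~L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. \emph{IMA J. Numer. Anal.}, 41, 2021.
\bibitem{asl26} A.~Asl and M.~L. Overton. Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284, 2026.
\bibitem{byrd89} R.~H. Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26, 1989.
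\bibitem{dai02} Y.-H. Dai. Convergence properties of the BFGS algorithm. \emph{SIAM J. Optim.}, 13, 2002.
\bibitem{dasgupta} S.~Das Gupta, R.~M. Freund, X.~A. Sun and A.~Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.
\bibitem{diao26} R.~Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.
\bibitem{ding26} L.~Ding, Q.~Jin, J.~Yang and B.~Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
\bibitem{gower16} R.~M. Gower, D.~Goldfarb and P.~Richt\'arik. Stochastic block BFGS: squeezing more curvature out of data. \emph{ICML}, 2016.
\bibitem{jin24} Q.~Jin, R.~Jiang and A.~Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731, 2024.
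\bibitem{li26} D.~Li. On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism. arXiv:2607.05836, 2026.
\bibitem{liu89} D.~C. Liu and J.~Nocedal. On the limited memory BFGS method for large scale optimization. \emph{Math. Program.}, 45, 1989.
\bibitem{mokhtari15} A.~Mokhtari and A.~Ribeiro. Global convergence of online limited memory BFGS. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nocedal80} J.~Nocedal. Updating quasi-Newton matrices with limited storage. \emph{Math. Comp.}, 35, 1980.
\bibitem{nw} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.
\bibitem{powell76} M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM-AMS Proceedings 9, 1976.
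\bibitem{powell84} M.~J.~D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In \emph{Numerical Analysis}, Lecture Notes in Mathematics 1066, 1984.
\bibitem{thg} A.~B. Taylor, J.~M. Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\end{thebibliography}

\end{document}
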